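# A Short Proof of Convergence for Douglas–Rachford Federated Learning with Client Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

FedCDR is a federated Douglas–Rachford method that visits every client once per meta-epoch. Its main convergence theorem gives an $O(1/T)$ bound on the expected squared gradient norm after $T$ meta-epochs, for smooth nonconvex losses and inexact local solvers. We prove this bound, with its original constants, from two short deterministic lemmas. The key observation is that the average of the models received by the clients during a meta-epoch equals the time average of the server model. This identity replaces the conditional expectations and permutation counting of the original proof, which contain an invalid step. The argument also controls the worst iterate of each meta-epoch and gives the same rate for every client order. A brief refinement recovers the sharper constant for exact solvers. We also correct three points in the original formulation, and show that each correction is needed.

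## 1 Introduction

In federated learning, a server trains a model with many clients but contacts only a few in each round. Under *client reshuffling*, the clients are split at random into $R$ batches, which are contacted in turn. One such pass is a meta-epoch.

The paper *Mitigating Data Heterogeneity Effect in Client-Reshuffling-Based Federated Learning*, cited below as [S], combines this schedule with Douglas–Rachford (DR) splitting. Its main result, [S, Theorem 1], is a stationarity bound for the resulting method, FedCDR, with no assumption that the local losses are similar.

The proof in [S] uses six lemmas. Its central step equates the expected client–server disagreement in the next batch with the average disagreement over all clients. However, the next batch is drawn from the unvisited clients, and the disagreements depend on which clients have been visited. The step fails already for two identical clients (Section 6.1). This raises a question:

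> *Can the FedCDR bound be proved, with the same constants, without analyzing how the iterates depend on the permutation?*

We show that it can.

### 1.1 Our Main Contributions

**Short Proof.** Theorem 1 follows from two lemmas, both valid for every client order. The first bounds the total squared movement of the clients. The second bounds every gradient in a meta-epoch by the movement during that meta-epoch. There is no auxiliary sequence of exact proximal points, no conditioning, and no counting. Randomness is used once, to average the prescribed solver tolerances.

**Convergence Analysis.** We recover the constants of both the inexact and the exact theorem of [S]. The inexact bound holds for the largest gradient in each meta-epoch. The exact bound holds for every client order.

**Technical Novelty.** The first lemma is a compact form of a known descent argument. The new step is in the second. If $u_i$ is the model sent to client $i$ and $x_r$ is the server model in round $r$, then
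$$\frac1n\sum_{i=1}^n u_i=\frac1R\sum_{r=0}^{R-1}x_r .$$
Substituting the aggregation rule on the right turns this into a formula for the gradient.

## 2 Related Work

**Nonconvex Douglas–Rachford Splitting.** Our potential is the DR envelope of Patrinos et al. (2014), evaluated at the computed local models. Descent results for nonconvex DR are due to Li & Pong (2016) and Themelis & Patrinos (2020). Lemma 1 is a blockwise, inexact version of the computation in Theorem 4.1 of the latter paper. Tran-Dinh et al. (2021) developed such a version for FedDR, which has the same updates as FedCDR but samples batches independently. Viewing the potential as the minimum of an average of stored upper models follows Mairal (2015) and Latafat et al. (2022a,b). We claim no novelty for this part of the argument.

**Cyclic and Reshuffled Participation.** Hong et al. (2016) prove convergence of nonconvex consensus ADMM under essentially cyclic updates. Latafat et al. (2022a) treat shuffled Finito/MISO by combining pathwise descent with triangle inequalities across a cycle, in the manner of Beck & Tetruashvili (2013). We follow that general plan. Zhou & Li (2023) give a deterministic analysis of inexact federated ADMM when every client appears in each block of $R$ rounds. They measure errors by optimality residuals and initialize with local gradients, and we use both devices. Their Theorem 4.3 yields $O(R^2\epsilon^{-2})$ rounds, whereas the bound proved here yields $O(R\epsilon^{-2})$.

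None of these results is used as a black box. We know of no earlier proof of the FedCDR bound other than the argument in [S].

## 3 Preliminaries

The problem is
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x). \tag{1}$$

**Assumption 1.** $f^*:=\inf f>-\infty$.

**Assumption 2.** Each $f_i$ is differentiable, and $\nabla f_i$ is $L$-Lipschitz, with $L>0$.

**Definition 1.** A random point $\tilde x$ is an *$\epsilon$-approximate stationary point* if $\mathbb E\|\nabla f(\tilde x)\|^2\le\epsilon^2$.

**Definition 2.** For $0<\eta<1/L$, the point $\operatorname{prox}_{\eta f_i}(y)$ minimizes $f_i(z)+\frac1{2\eta}\|z-y\|^2$. Equivalently, it is the unique solution of $z+\eta\nabla f_i(z)=y$.

## 4 Algorithm

Let $n=RC$, where $C$ is the batch size.

**Algorithm 1 (FedCDR, from [S]).** Choose $x^0\in\mathbb R^d$ and $\alpha,\eta>0$. Client $i$ stores $x_{i,r}^t$, $y_{i,r}^t$ and $\hat x_{i,r}^t:=2x_{i,r}^t-y_{i,r}^t$, starting from $x_{i,0}^0=x^0$. For $t=0,\dots,T-1$:

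1. Draw a uniformly random ordered partition $(S_0^t,\dots,S_{R-1}^t)$ of the clients into batches of size $C$.
2. For $r=0,\dots,R-1$, send the server model
$$x_r^t=\frac1n\sum_{i=1}^n\hat x_{i,r}^t \tag{2}$$
to each $i\in S_r^t$. These clients compute
$$y_{i,r+1}^t=y_{i,r}^t+\alpha(x_r^t-x_{i,r}^t),\qquad x_{i,r+1}^t\approx\operatorname{prox}_{\eta f_i}(y_{i,r+1}^t). \tag{3}$$
All other clients keep their states. The server maintains (2) by adding $\frac1n$ times the sum of the changes in the $\hat x_i$.
3. Relabel the state at $(t,R)$ as the state at $(t+1,0)$.

The output $\tilde x$ is drawn uniformly from the $x_r^t$ with $0\le t<T$ and $0\le r<R$.

As in [S, (19)–(20)], every stored pair satisfies
$$\|x_{i,r}^t-\operatorname{prox}_{\eta f_i}(y_{i,r}^t)\|\le\epsilon_{t,i,r},\qquad 0\le r\le R, \tag{4}$$
for prescribed nonrandom tolerances $\epsilon_{t,i,r}$.

We allow any $y_{i,0}^0$ that satisfies (4). Two choices are natural:

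- The *common start* $y_{i,0}^0=x^0$ places the server and all clients at $x^0$. Its initial proximal error is counted in $\epsilon_{0,i,0}$.
- The *gradient start* $y_{i,0}^0=x^0+\eta\nabla f_i(x^0)$ has no initial error.

## 5 Convergence Analysis

Write $\Delta=f(x^0)-f^*$, $q=\eta L$ and $\kappa=1+q$. For $\gamma\ge0$, put
$$\mu_\gamma=\frac{1-q^2}{\alpha}-\frac\kappa2-\gamma\kappa^2=\frac{\kappa(2-\alpha-2q)}{2\alpha}-\gamma\kappa^2. \tag{5}$$
The step-size condition is $\mu_\gamma>0$, which is [S, (60)]. It implies $\alpha+2q<2$, and hence $\alpha<2$ and $q<1$.

The constant $\mathcal C_0$ of [S] equals $\mu_\gamma/(n\eta)$. For $\gamma>0$, the constants in [S, (58)] are therefore
$$\mathcal A_1=\frac{4\kappa^4}{\eta\alpha^2\mu_\gamma},\qquad
\mathcal B_2=\frac1{\eta R}\Big(\frac{\kappa^2}{\gamma\alpha^2}+2\mu_\gamma\Big),\qquad
\mathcal B_1=\mathcal B_2+\frac{\kappa^2}{2\eta}+\frac{\alpha^2\mu_\gamma}{2\eta R\kappa^2}. \tag{6}$$

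**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\gamma>0$ satisfy $\mu_\gamma>0$. Put $G_t=\max_{0\le r<R}\|\nabla f(x_r^t)\|^2$. Then Algorithm 1 satisfies*
$$\mathbb E\|\nabla f(\tilde x)\|^2\le\frac1T\sum_{t=0}^{T-1}\mathbb E\,G_t
\le\frac{\mathcal A_1\Delta}{T}+\frac{\mathcal A_1}{nT}\sum_{t=0}^{T-1}\sum_{r=0}^{R-1}\sum_{i=1}^n\big(\mathcal B_1\epsilon_{t,i,r}^2+\mathcal B_2\epsilon_{t,i,r+1}^2\big). \tag{7}$$

*Suppose also that $\frac1n\sum_{t=0}^{T-1}\sum_{r=0}^{R}\sum_{i=1}^n\epsilon_{t,i,r}^2\le M$. Then $\tilde x$ is an $\epsilon$-approximate stationary point whenever*
$$T\ge K:=\Big\lceil\frac{\mathcal A_1\big(\Delta+(\mathcal B_1+\mathcal B_2)M\big)}{\epsilon^2}\Big\rceil .$$
*Under the same condition on the tolerances, every sequence of partitions satisfies*
$$\frac1T\sum_{t=0}^{T-1}G_t\le\frac{\mathcal A_1(\Delta+\mathcal BM)}{T},\qquad \mathcal B:=R\mathcal B_2+\frac{\kappa^2}{2\eta}. \tag{8}$$
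*The constants $\mathcal A_1$ and $\mathcal B$ do not depend on $n$ or $R$.*

**Remark 1.** The proof is in Appendix A. The outer inequality in (7) is the bound of [S, Theorem 1]. In three places the wording of [S] differs from what its proof uses. We follow the proof, because the other reading is false in each case.

- *(Units.)* $K$ counts meta-epochs, as in [S, (68)], although the theorem in [S] calls them communication rounds. See Section 6.1.
- *(Initialization.)* We take $x_{i,0}^0=x^0$, as in [S, Section 4 and (63)], and impose (2), as in [S, (27)]. Appendix A of [S] instead takes $x_{i,0}^0=\operatorname{prox}_{\eta f_i}(x^0)$. See Section 6.2.
- *(Step size.)* The threshold $\eta_0$ in [S, (59)] is meant to ensure $\mu_\gamma>0$. Its defining quadratic omits a term $2\alpha\gamma$, so it ensures only $\mu_\gamma>-\gamma$. If $\mu_\gamma\le0$, then $\mathcal A_1$ is negative or undefined. No pair $(\alpha,\eta)$ is lost by the correction: $\mu_\gamma>-\gamma$ implies $\mu_0>0$, so Theorem 1 applies with a smaller $\gamma$.

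For $\alpha=1$, $\eta=\frac1{4L}$ and $\gamma=\frac1{25}$, we have $\mu_\gamma=\frac14$, $\mathcal A_1=\frac{625L}4$ and $\mathcal B=\frac{1291L}{8}$. Thus (8) gives the following form of [S, Corollary 1].

**Corollary 1.** *With these parameters and the assumptions of (8), every sequence of partitions satisfies*
$$\frac1T\sum_{t=0}^{T-1}G_t\le\frac{625L(\Delta+162LM)}{4T}.$$

Now let all tolerances be zero, which forces the gradient start. The next theorem has the step-size range and the constant of [S, Theorem 2].

**Theorem 2.** *Let Assumptions 1 and 2 hold, let all $\epsilon_{t,i,r}=0$, and let $0<\eta<\frac{2-\alpha}{2L}$. Then every sequence of partitions satisfies*
$$\frac1{TR}\sum_{t=0}^{T-1}\sum_{r=0}^{R-1}\|\nabla f(x_r^t)\|^2\le\frac{\mathcal A\Delta}{T},\qquad\mathcal A:=\frac{\kappa^4}{\eta\alpha^2\mu_0}. \tag{9}$$
*In particular, $\mathbb E\|\nabla f(\tilde x)\|^2\le\mathcal A\Delta/T$.*

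**Remark 2.** The proof, in Appendix B, sharpens two estimates from the proof of Theorem 1.

**Corollary 2.** *For $\alpha=1$ and $\eta=\frac1{4L}$, we have $\mu_0=\frac5{16}$, and (9) holds with $\mathcal A=\frac{125L}4$.*

## 6 Examples

The examples below justify our comments on [S] and are not needed for the proofs. Both have $d=C=1$ and exact local solves.

### 6.1 The Sampling Identity and the Number of Rounds

Let $f_i(x)=\frac L2x^2$ for all $i$, and use the gradient start with $x^0=1$. Then $y_i=\kappa x_i$ and $\hat x_i=(1-q)x_i$ throughout. In round $r$ of the first meta-epoch, the active client moves by $\alpha(x_r^0-1)/\kappa$. Hence, for every order,
$$x_r^0=1-q\Big(1+\frac{\alpha(1-q)}{n\kappa}\Big)^r .$$

Take $n=2$ and $r=1$. The client already visited is at distance $q(1-\alpha/2)<q$ from the server. The client about to be visited is at distance greater than $q$. So the expected squared distance of the active client differs from the mean over both clients, contrary to [S, (50) and (91)].

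Next, let $n\to\infty$ with the other parameters fixed. The number $K$ stays bounded, and the first $K$ server iterates tend to $1-q$. Thus $K$ communication rounds do not suffice when $\epsilon<L(1-q)$ and $n$ is large.

### 6.2 The Initialization

Let $f_1(x)=\frac L2x^2+x$, $f_2(x)=\frac L2x^2-x$ and $x^0=0$, so that $\Delta=0$. Start from $y_{i,0}^0=0$ and $x_{i,0}^0=\operatorname{prox}_{\eta f_i}(0)=\mp\eta/\kappa$. Then $x_0^0=0$, but in either order
$$|x_1^0|=\frac{\alpha\eta(1-q)}{2\kappa^2}>0 .$$
The left side of (7) is positive and the right side is zero, so the bound fails for this initialization. Remark 3 gives the extra term that it requires.

## 7 Conclusion

The FedCDR bounds follow from a descent inequality and an averaging identity. The rate depends only on each client being visited once per meta-epoch. Random reshuffling enters the proof only through the weights on the solver tolerances.

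## References

[S] *Mitigating Data Heterogeneity Effect in Client-Reshuffling-Based Federated Learning.* Manuscript, authors not listed.

A. Beck and L. Tetruashvili. On the convergence of block coordinate descent type methods. *SIAM J. Optim.*, 2013.

M. Hong, Z.-Q. Luo, and M. Razaviyayn. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. *SIAM J. Optim.*, 2016. arXiv:1410.1390.

P. Latafat, A. Themelis, and P. Patrinos. Block-coordinate and incremental aggregated proximal gradient methods for nonsmooth nonconvex problems. *Math. Program.*, 2022a. arXiv:1906.10053.

P. Latafat, A. Themelis, M. Ahookhosh, and P. Patrinos. Bregman Finito/MISO for nonconvex regularized finite sum minimization without Lipschitz gradient continuity. *SIAM J. Optim.*, 2022b. arXiv:2102.10312.

G. Li and T. K. Pong. Douglas–Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems. *Math. Program.*, 2016.

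J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.*, 2015. arXiv:1402.4419.

P. Patrinos, L. Stella, and A. Bemporad. Douglas–Rachford splitting: complexity estimates and accelerated variants. *IEEE CDC*, 2014.

A. Themelis and P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.*, 2020. arXiv:1709.05747.

Q. Tran-Dinh, N. H. Pham, D. T. Phan, and L. M. Nguyen. FedDR – randomized Douglas–Rachford splitting algorithms for nonconvex federated composite optimization. *NeurIPS*, 2021. arXiv:2103.03452.

S. Zhou and G. Y. Li. Federated learning via inexact ADMM. *IEEE Trans. Pattern Anal. Mach. Intell.*, 2023. arXiv:2204.10607.

# Appendix

## A Proofs for the Inexact Variant

Throughout, $\alpha+2q<2$. We omit the superscript $t$ within a meta-epoch. Sums over $r$ or $s$ run from $0$ to $R-1$, and sums over $t$ from $0$ to $T-1$. A bar denotes an average over clients.

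Let $h_i(x)=\frac12\|x\|^2-\eta f_i(x)$. This function is convex, and its gradient $H_i=I-\eta\nabla f_i$ is $\kappa$-Lipschitz. Define the residual
$$v_{i,r}=x_{i,r}+\eta\nabla f_i(x_{i,r})-y_{i,r},$$
so that $\hat x_{i,r}=H_i(x_{i,r})+v_{i,r}$. The residual is $\kappa$-Lipschitz in $x_{i,r}$ and vanishes at the exact proximal point. Hence (4) and (2) give
$$\|v_{i,r}\|\le\kappa\epsilon_{t,i,r},\qquad x_r=\frac1n\sum_iH_i(x_{i,r})+\bar v_r. \tag{10}$$

Client $i$ changes state once in the meta-epoch, in a round $r(i)$ in which it receives $u_i:=x_{r(i)}$. Let $a_i$, $b_i$ and $c_i$ be the resulting changes in $x_i$, $\eta\nabla f_i(x_i)$ and $v_i$. By smoothness and (3),
$$\|b_i\|\le q\|a_i\|,\qquad \alpha(u_i-x_{i,0})=a_i+b_i-c_i,\qquad \hat x_{i,R}-\hat x_{i,0}=a_i-b_i+c_i. \tag{11}$$
We measure movement by $X_t$ and solver error by $Y_t$ and $Z_t$:
$$X_t=\frac1n\sum_i\|a_i\|^2,\qquad Y_t=\frac1n\sum_i\|c_i\|^2,\qquad Z_t=\frac1R\sum_r\|\bar v_r\|^2 .$$

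**Lemma 1.** *For every $\gamma>0$ and every sequence of partitions,*
$$\mu_\gamma\sum_tX_t\le\eta\Delta+\sum_t\Big(\frac{Y_t}{4\gamma\alpha^2}+\frac R2Z_t\Big).$$

*Proof.* The tangent $\ell_i(u;p)=h_i(p)+\langle H_i(p),u-p\rangle$ satisfies
$$0\le h_i(u)-\ell_i(u;p)\le\tfrac\kappa2\|u-p\|^2. \tag{12}$$
Put
$$Q_r(u)=\tfrac12\|u\|^2-\frac1n\sum_i\ell_i(u;x_{i,r}),\qquad\mathcal D_r=\min_uQ_r(u).$$
By (12), $Q_r\ge\eta f$, so $\mathcal D_r\ge\eta f^*$. Initially, $\mathcal D_0^0\le Q_0^0(x^0)=\eta f(x^0)$.

The quadratic $Q_r$ has Hessian $I$, and by (10) its minimizer is $x_r-\bar v_r$. Therefore
$$\mathcal D_{r+1}\le Q_{r+1}(x_r)=\mathcal D_r+\tfrac12\|\bar v_r\|^2+\frac1n\sum_{i\in S_r}\big[\ell_i(u_i;x_{i,0})-\ell_i(u_i;x_{i,R})\big].$$
The bracket is affine in $u_i$ with gradient $-(a_i-b_i)$. By (12), its value at $x_{i,0}$ is at most $\frac\kappa2\|a_i\|^2$. By (11) and Young's inequality, the bracket is thus at most
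$$\begin{aligned}
\frac\kappa2\|a_i\|^2-\frac1\alpha\langle a_i-b_i,\,a_i+b_i-c_i\rangle
&\le\Big(\frac\kappa2-\frac{1-q^2}\alpha\Big)\|a_i\|^2+\frac\kappa\alpha\|a_i\|\|c_i\|\\
&\le-\mu_\gamma\|a_i\|^2+\frac{\|c_i\|^2}{4\gamma\alpha^2}.
\end{aligned}$$
Sum over all rounds, using $\mathcal D_R^t=\mathcal D_0^{t+1}$. $\square$

**Lemma 2.** *For every sequence of partitions and all $t$ and $r$,*
$$\eta\|\nabla f(x_r^t)\|\le\frac{\sqrt2\,\kappa}{\alpha}\Big(\kappa\sqrt{X_t}+\sqrt{Y_t}\Big)+\sqrt{Z_t}.$$

*Proof.* Each server model is sent to $n/R$ clients, so $\frac1n\sum_iu_i=\frac1R\sum_sx_s$. Substitute $u_i=H_i(u_i)+\eta\nabla f_i(u_i)$ on the left and (10) on the right. Rearranging gives
$$\eta\nabla f(x_r)=\frac1{nR}\sum_{i,s}\big[H_i(x_{i,s})-H_i(u_i)\big]+\frac\eta n\sum_i\big[\nabla f_i(x_r)-\nabla f_i(u_i)\big]+\frac1R\sum_s\bar v_s. \tag{13}$$

Let $\rho_i=(\kappa\|a_i\|+\|c_i\|)/\alpha$. By (11), the vector $\alpha(u_i-x_{i,s})$ equals $a_i+b_i-c_i$ before the client's update and $(1-\alpha)a_i+b_i-c_i$ after it. Since $|1-\alpha|\le1$, we get $\|u_i-x_{i,s}\|\le\rho_i$ in both cases.

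By (2) and (11), the server's path during the meta-epoch has length at most $\frac1n\sum_i\|a_i-b_i+c_i\|\le\alpha\bar\rho$. Both $x_r$ and $u_i$ lie on this path, so $\|x_r-u_i\|\le\alpha\bar\rho$.

The three terms of (13) therefore have norms at most $\kappa\bar\rho$, $\alpha q\bar\rho$ and $\sqrt{Z_t}$. Cauchy–Schwarz gives $\alpha\bar\rho\le\kappa\sqrt{X_t}+\sqrt{Y_t}$. Finally, $\alpha q\le2q(1-q)\le\frac25(1+q)$, because $5q^2-4q+1>0$. Hence $\kappa+\alpha q\le\sqrt2\,\kappa$. $\square$

***Proof of Theorem 1.*** Write $\mu=\mu_\gamma$. Square Lemma 2 using $(x+y+z)^2\le2x^2+4y^2+4z^2$ to get
$$G_t\le\frac{\mathcal A_1\mu}{\eta}\Big(X_t+\frac2{\kappa^2}Y_t+\frac{\alpha^2}{\kappa^4}Z_t\Big).$$
Lemma 1 then gives, for every sequence of partitions,
$$\sum_tG_t\le\mathcal A_1\Delta+\frac{\mathcal A_1}\eta\sum_t\Big[\Big(\frac1{4\gamma\alpha^2}+\frac{2\mu}{\kappa^2}\Big)Y_t+\Big(\frac R2+\frac{\alpha^2\mu}{\kappa^4}\Big)Z_t\Big]. \tag{14}$$

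It remains to express the errors through the tolerances and the constants (6). By (5),
$$4\gamma\kappa^2\mu\le(\mu+\gamma\kappa^2)^2\le\frac{\kappa^2(2-\alpha)^2}{4\alpha^2}.$$
Also $(2+\alpha^2)(2-\alpha)=4-\alpha-\alpha(1-\alpha)^2\le4$. Together these give $(2+\alpha^2)\mu\le\frac1{2\gamma\alpha^2}$, and so
$$\frac{\kappa^2}{2\gamma\alpha^2}+(4+\alpha^2)\mu\le\eta R\mathcal B_2. \tag{15}$$

Put $E_t=\frac1{nR}\sum_{i,r}\epsilon_{t,i,r}^2$ and $E_t'=\frac1{nR}\sum_{i,r}\epsilon_{t,i,r+1}^2$. By (10),
$$Z_t\le\kappa^2E_t,\qquad\|c_i\|^2\le2\kappa^2\big(\epsilon_{t,i,r(i)}^2+\epsilon_{t,i,r(i)+1}^2\big). \tag{16}$$
Each $r(i)$ is uniform on $\{0,\dots,R-1\}$ and the tolerances are nonrandom, so $\mathbb E\,Y_t\le2\kappa^2(E_t+E_t')$. By (15), the bracket in (14) has expectation at most
$$\eta R\mathcal B_2(E_t+E_t')+\frac{R\kappa^2}2E_t\le\eta R(\mathcal B_1E_t+\mathcal B_2E_t').$$
This proves (7), and the claim about $K$ follows.

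For (8), note that (16) gives $\sum_tY_t\le2\kappa^2M$ and $R\sum_tZ_t\le\kappa^2M$ for every sequence of partitions. Insert these bounds in (14) and apply (15). $\square$

**Remark 3.** The condition $x_{i,0}^0=x^0$ is used only to bound $\mathcal D_0^0$. By (12), both theorems hold for any initial state satisfying (2) and (4), provided $\Delta$ is replaced by $\Delta+\frac{\kappa}{2\eta n}\sum_i\|x_{i,0}^0-x^0\|^2$.

## B Proofs for the Exact Variant

Here all residuals vanish, so $c_i=0$ and $\rho_i=\kappa\|a_i\|/\alpha$.

**Lemma 3.** *With exact solves, every sequence of partitions satisfies*
$$\frac{\eta^2}R\sum_r\|\nabla f(x_r^t)\|^2\le\frac{\kappa^4}{\alpha^2}X_t .$$

*Proof.* We sharpen the estimates for the first two terms of (13). The third term is zero.

*First term.* Since $q<1$ and $\alpha\kappa<2(1-q^2)\le2$, we have $|1-\alpha|\le1-\alpha q$. Thus (11) gives
$$\|u_i-x_{i,0}\|\le\frac\kappa\alpha\|a_i\|,\qquad\|u_i-x_{i,R}\|\le\frac{\kappa-\alpha q}\alpha\|a_i\|.$$
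The second bound implies $\|H_i(u_i)-H_i(x_{i,R})\|\le(\kappa-\alpha q)\rho_i$. For the other endpoint, write
$$H_i(u_i)-H_i(x_{i,0})=\frac{a_i+(1-\alpha/2)b_i}\alpha-\frac\eta2\big[\nabla f_i(u_i)-\nabla f_i(x_{i,0})\big]-\frac\eta2\big[\nabla f_i(u_i)-\nabla f_i(x_{i,R})\big].$$
Its norm is at most
$$\frac{\|a_i\|}\alpha\Big[1+\Big(1-\frac\alpha2\Big)q+\frac q2(2\kappa-\alpha q)\Big]=\Big(\kappa-\frac{\alpha q}2\Big)\rho_i .$$
So the first term of (13) has norm at most $(\kappa-\alpha q/2)\bar\rho$.

*Second term.* Its norm is at most $qw_r$, where
$$w_r=\frac1n\sum_i\|x_r-u_i\|=\frac1R\sum_s\|x_r-x_s\|.$$
Let $\theta_j$ be the fraction of indices $s\in\{0,\dots,R-1\}$ with $s>j$. The step from $x_j$ to $x_{j+1}$ lies between $r$ and $s$ for a fraction $|\mathbf 1_{r>j}-\theta_j|$ of the indices $s$. Hence
$$w_r\le\sum_{j=0}^{R-1}|\mathbf 1_{r>j}-\theta_j|\,\|x_{j+1}-x_j\|.$$
The root mean square over $r$ of the $j$-th coefficient is $\sqrt{\theta_j(1-\theta_j)}\le\frac12$. The server's path has length at most $\alpha\bar\rho$, so by Minkowski's inequality the root mean square of $w_r$ is at most $\alpha\bar\rho/2$.

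Adding the two estimates, the root mean square of $\eta\|\nabla f(x_r)\|$ is at most $\kappa\bar\rho\le\kappa^2\sqrt{X_t}/\alpha$. $\square$

***Proof of Theorem 2.*** The step-size condition says that $\mu_0>0$. Since $Y_t=Z_t=0$, letting $\gamma\downarrow0$ in Lemma 1 gives $\mu_0\sum_tX_t\le\eta\Delta$. Summing Lemma 3 over $t$ proves (9). $\square$
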